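# UNIFORM POSTERIOR ROBUSTNESS OF CREDIBLE SETS: THE SHARP CONSTANT AND THE ROLE OF THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far apart two highest posterior density (HPD) sets of the same level can be, over all possible data, when both priors have $K$-Lipschitz logarithms. For a $p$-variate normal mean, DasGupta and Mukhopadhyay (1992) bounded the Hausdorff distance between the sets by an unspecified multiple of $1/\sqrt n$.

We prove that the distance is at most $(1+2\sqrt2)K/n$, in every dimension and at every level, as soon as this number is no larger than the radius of the classical confidence ball. The constant $1+2\sqrt2$ is best possible. For all remaining $n$ the bound holds with $2+2\sqrt2$. Explicit sample sizes follow.

We also treat arbitrary strongly log-concave likelihoods on convex parameter spaces. The rate $1/n$ persists, but the worst case constant has exact order $p^{1/4}$.

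Key words: Prior, Posterior, Uniform robustness, HPD set, Hausdorff distance, Reflection, Log-concavity.

AMS Classification: 62F15, 62F35.

## 1 Introduction

### 1.1 The general goal

Two statisticians with different priors will report different credible sets from the same sample. One would like to know, before sampling, how large the disagreement can be.

Let $X_1,\dots,X_n$ be iid $N_p(\theta,I)$, with observed mean $x$. For $K>0$, let $\Gamma_K$ be the class of prior densities $\pi$ with
$$|\log\pi(\theta)-\log\pi(\theta')|\le K|\theta-\theta'|,$$
where $|\cdot|$ is the Euclidean norm. An HPD set of level $1-\alpha$, $0<\alpha<1$, is a Borel set of posterior probability $1-\alpha$ lying between $\{\pi(\theta|x)>c\}$ and $\{\pi(\theta|x)\ge c\}$ for some $c$. The posterior may be multimodal, so such a set need not be convex or connected.

Write $d$ for Hausdorff distance. Our object is
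$$\Delta=\Delta(n,p,K,\alpha)=\sup_{x\in\mathbb R^p}\ \sup_{\pi_1,\pi_2\in\Gamma_K}d(S_1(x),S_2(x)),$$
where $S_i(x)$ ranges over the HPD sets of level $1-\alpha$ under $\pi_i$. Theorem 12 of DasGupta and Mukhopadhyay (1992) says that $\Delta$, and also the range of the posterior probability of any hypothesis, are $O(1/\sqrt n)$. A sample size prescription requires the constants and their dependence on $p$ and $\alpha$. We determine the best constant for $\Delta$ that is free of both.

Throughout, $\chi^2=\chi^2_\alpha(p)$ is the $1-\alpha$ quantile of the chi-square distribution with $p$ degrees of freedom. The classical confidence ball thus has radius $\chi/\sqrt n$.

### 1.2 An illustrative example

Fix a unit vector $e$ and take $\pi_\pm(\theta)\propto\exp\{KM-K|\theta\mp Me|\}$. The exponents are bounded in absolute value by $K|\theta|$, and they converge locally uniformly to $\pm K\theta\cdot e$ as $M\to\infty$. The posterior densities therefore converge, uniformly and in $L^1$, to those of $N_p(x\pm Ke/n,I/n)$. Their HPD sets converge to the balls of radius $\chi/\sqrt n$ about $x\pm Ke/n$. Hence
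$$\Delta\ge 2K/n. \tag{1}$$

These two translations are the worst case for posterior probabilities; see the remark after Lemma 5. For credible sets they are not. We will see that a prior can both enlarge the HPD set and distort it in directions that carry almost no posterior mass.

### 1.3 Overview

The closest earlier results are the following.

a. DasGupta and Mukhopadhyay derive their bound from two inclusions, their (37), quoted from Mukhopadhyay and DasGupta (1992); see also Mukhopadhyay and DasGupta (1997). After rescaling, those inclusions already give the order $1/n$ for fixed $p$ and $\alpha$, with unspecified constants. What is new here is the uniformity in $p$ and $\alpha$, the sharp constant, and the treatment of other likelihoods.

b. The sharp bound for posterior probabilities follows from an argument of Gopi, Lee and Liu (2022). We use it as Lemma 5.

c. By Khudiakova, Maas and Pedrotti (2024, Proposition 1.1), any two of our posteriors can be coupled so that the draws are within $2K/n$ of each other. A coupling does not by itself locate the level sets of the densities. Theorem 1 shows that these can move almost twice as far.

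d. Two techniques are borrowed from partial differential equations. One is Alexandrov reflection in hyperplanes that miss a fixed ball, as in Chow and Gulliver (1996) and Feldman and Kim (2014). The other is the level set argument of Talenti (1976); for rearrangement with a bounded drift, see Hamel, Nadirashvili and Russ (2011).

### 1.4 Outline

Section 2 proves the sharp bound for the normal model. Section 3 finds the dependence on the dimension for strongly log-concave likelihoods. Section 4 is a summary, and the Appendix lists some sample sizes.

## 2 Normal likelihood

### 2.1 The sharp bound

Put $D=1+2\sqrt2$.

**Theorem 1** *Let $n,p\ge1$, $K>0$ and $0<\alpha<1$.*

*a. If $n\ge D^2K^2/\chi^2$, then $\Delta\le DK/n$.*

*b. For every $n$, $\ 2K/n\le\Delta\le(D+1)K/n$.*

*c. For every fixed $n$, $K$ and $\alpha$, $\ \Delta\to DK/n$ as $p\to\infty$.*

**Discussion.** The condition in part a says that the bound $DK/n$ does not exceed the classical radius $\chi/\sqrt n$. By part c, the constant $D$ cannot be lowered for any value of $n$, $K$ or $\alpha$. Its two terms have different sources: $2\sqrt2$ comes from the shapes of the two sets, and $1$ from their volumes. The volume radii alone can differ by more than $K/n$, so part a requires comparing all level sets of the two posteriors together.

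**Corollary 1** *Let $0<\varepsilon\le1$. To have $\Delta\le\varepsilon\chi/\sqrt n$, it is sufficient that $n\ge(9+4\sqrt2)K^2/(\varepsilon\chi)^2$ and necessary that $n\ge4K^2/(\varepsilon\chi)^2$.*

The corollary follows at once from parts a and b.

We use the following standardization until Section 2.5. Put
$$\theta=x+\frac Kn\,y,\qquad \lambda=\frac{K^2}n,\qquad \rho=\frac{\chi}{\sqrt\lambda}.$$
The posterior density of $y$ is proportional to $e^{-\lambda W(y)}$, where $W(y)=|y|^2/2-g(y)$ and $g$ is 1-Lipschitz. Call such a function $W$ *admissible*. By adding a constant to $W$, we arrange that the HPD set $S$ satisfies
$$\{W<0\}\subseteq S\subseteq\{W\le0\}.$$
Part a now says that $\rho\ge D$ implies $d(S_1,S_2)\le D$.

Every admissible $W$ satisfies
$$|y|^2-|y'|^2>2|y-y'|\ \Longrightarrow\ W(y')<W(y), \tag{2}$$
$$W(r'u)-W(ru)\ge\tfrac12\{(r'-1)^2-(r-1)^2\}\qquad(|u|=1,\ r'\ge r\ge0). \tag{3}$$
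In particular, $W$ attains its minimum in the closed unit ball.

We write $B(z,r)$ for a closed ball. The *volume radius* $s(A)$ is the radius of a ball with the same volume as $A$.

### 2.2 The shape of a level set

Call a bounded Borel set $A$ *reflective* if $y\in A$ and $|y|^2-|y'|^2>2|y-y'|$ imply $y'\in A$. By (2), HPD sets and the sets $\{W<t\}$ are reflective. For $|z|=R$, define
$$E_-=\{y:|y|^2+2|y-z|<R^2\},\qquad E_+=\{y:|y|^2-2|y-z|\le R^2\},$$
and let $e_\pm(R)=s(E_\pm)$. Note that $E_-$ contains $\{|y|<R-2\}$.

**Lemma 1** *Let $A$ be nonempty and reflective, and let $|z|=R$.*

*i. If $z\in A$, then $A\supseteq E_-$, so $s(A)\ge e_-(R)$.*

*ii. If $\operatorname{dist}(z,A)\ge b>0$, then $s(A)+b\le e_+(R)$.*

**Proof:** Part i is the definition. For part ii, by the Brunn–Minkowski inequality it suffices to show that $w\in E_+$ whenever $|w-y|<b$ for some $y\in A$.

Suppose $w\notin E_+$. The hyperplane bisecting $w$ and $z$ is $\{\xi:\xi\cdot u=h\}$, where
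$$u=\frac{w-z}{|w-z|},\qquad h=\frac{|w|^2-R^2}{2|w-z|}>1.$$
Since $|y-w|<b\le|y-z|$, we have $y\cdot u>h$. The mirror image $y'$ of $y$ in this hyperplane satisfies $|y|^2-|y'|^2=2h|y-y'|$, so $y'\in A$. But $|y'-z|=|y-w|<b$, a contradiction. ∎

**Lemma 2** *In every dimension, $e_+(R)-e_-(R)\le2\sqrt2$. For $R>1$,*
$$e_-(R)\ge R-\sqrt2,\qquad e_+(R)\le R+\sqrt2+\frac1{4R}.$$
*If $R\ge2\sqrt2$, then $e_\pm(R)=R\pm1$ for $p=1$, while $e_-(R)\ge R-1.28$ and $e_+(R)\le R+1.35$ for $p=2$.*

**Proof:** Let $\nu\ge1$ solve $\nu(\nu-1)=2R^2$. Put $w=z-y$, so that $|y|^2-R^2=|w|^2-2z\cdot w$. We use the inequality $2|w|\le|w|^2/\ell+\ell$ and complete the square.

With $\ell=\nu+1$, every point of $E_+$ satisfies
$$\Big|w-\frac{\nu+1}{\nu}z\Big|^2\le\frac{(\nu+1)^3}{2\nu}.$$
If $R\le1$, then $1\le\nu\le2$ and $e_+^2\le27/4<8$, which settles that case.

If $R>1$, then $\nu>2$. With $\ell=\nu-2$, we find that $E_-$ contains every point with
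$$\Big|w-\frac{\nu-2}{\nu-1}z\Big|^2<\frac{(\nu-2)^3}{2(\nu-1)}.$$
Taylor's theorem gives $(1+t)^{3/2}\le1+\frac32t+\frac38t^2$ and $(1-t)^{3/2}\ge1-\frac32t+\frac38t^2$ on $[0,1]$. Apply these with $t=1/\nu$ and $t=1/(\nu-1)$ respectively:
$$\sqrt2\,e_+\le\nu+\frac32+\frac3{8\nu},\qquad \sqrt2\,e_-\ge\nu-\frac52+\frac3{8(\nu-1)}.$$
Subtraction gives the first assertion. The next two follow from $0\le\nu-\frac12-\sqrt2R\le1/(8\sqrt2R)$.

Now let $R\ge2\sqrt2$. For $p=1$ and $z=R$, we have $E_-=(2-R,R)$ and $E_+=[-R-2,R]$.

For $p=2$, polar coordinates about $z$ give the areas $2\int_{-\pi}^{\pi}(R\cos\varphi\pm1)_+^2\,d\varphi$. Thus
$$e_\pm^2=R^2\pm\frac{8R}\pi+2\pm\eta,\qquad \eta=\frac4\pi\int_0^1\frac{(1-t)^2}{\sqrt{R^2-t^2}}\,dt\le\frac4{3\pi\sqrt7}<0.17.$$
It follows that $e_-^2\ge(R-4/\pi)^2$ and $e_+^2\le(R+1.35)^2$. ∎

The next lemma will carry a gap between two sets down to lower levels.

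**Lemma 3** *Let $W$ be admissible, $|e|=1$, $a=D-1$ and $\phi(r)=\min_{B(re,D)}W$. Then $\phi(a)=\min W$, and for $a\le r\le R$,*
$$\phi(R)-\phi(r)\le\tfrac12\{(R-a)^2-(r-a)^2\}.$$

**Proof:** The ball $B(ae,D)$ contains the unit ball, which gives the first claim.

Mollification approximates $g$ uniformly by smooth 1-Lipschitz functions, so for the second claim we may assume $W$ is smooth. The function $\phi$ is locally Lipschitz. If $y$ attains $\phi(r)$, then $\phi(r+h)\le W(y+he)$. Hence $\phi'(r)\le|\nabla W(y)|$ wherever the derivative exists.

Either $\nabla W(y)=0$, or $y=re-Du$ for a unit vector $u$ and $\nabla W(y)$ is a positive multiple of $u$. In the latter case,
$$|\nabla W(y)|=u\cdot(y-\nabla g(y))\le r-D+1=r-a.$$
Integration completes the proof. ∎

### 2.3 The volume of a level set

For admissible $W$, write $s(t)=s(\{W<t\})$.

**Lemma 4** *i. The function $(s(t)+1)^2-2t$ is nondecreasing for $t>\min W$.*

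*ii. Suppose $W(z)<t_0$ for some $z$ with $|z|\ge4.45$. Then for $t\ge t_0$,*
$$\{W<t\}=\{ru:\ |u|=1,\ 0\le r<r(u,t)\},$$
*where $(r(u,t)-1)^2-2t$ is nonincreasing in $t$. The function $s$ is locally Lipschitz on $[t_0,\infty)$. If $p\ge3$, then $(s(t)-1)^2-2t$ is also nonincreasing there.*

**Proof:** i. First let $W$ be smooth. At a regular value $t$, let $v$ and $P$ be the volume and the perimeter of $\{W<t\}$. The divergence theorem and $|\nabla g|\le1$ give $\int_{\{W=t\}}|\nabla W|\le pv+P$. By the coarea formula, the Cauchy–Schwarz inequality, and the isoperimetric inequality $P\ge pv/s$,
$$v'(t)=\int_{\{W=t\}}\frac1{|\nabla W|}\ge\frac{P^2}{pv+P}\ge\frac{pv}{s(s+1)}.$$
By Sard's theorem, $s'\ge1/(s+1)$ almost everywhere. Since $s$ is nondecreasing, this inequality can be integrated.

In general, choose a smooth admissible $W_\epsilon$ with $|W_\epsilon-W|\le\epsilon$. For $t<t'$ we have $s_\epsilon(t+\epsilon)\ge s(t)$ and $s_\epsilon(t'-\epsilon)\le s(t')$. Apply the smooth case and let $\epsilon\to0$.

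ii. By Lemmas 1 and 2, for $t\ge t_0$ the set $\{W<t\}$ contains $\{|y|<2.45\}$, and $s(t)>3$. Inequality (3) now gives the radial description, with $r(u,t)\ge2.45$. It also shows that $r(u,t)$ increases in $t$ while $(r(u,t)-1)^2-2t$ does not. Thus $r(u,\cdot)$ is Lipschitz, uniformly in $u$.

Let $E$ denote the average over unit vectors $u$. Then $s^p=E\,r^p$ is locally Lipschitz, and almost everywhere
$$s^{p-1}s'\le E\,h(r),\qquad h(r)=\frac{r^{p-1}}{r-1}.$$
For $p\ge3$, put
$$k(r)=\frac{h'(r)}{r^{p-1}}=\frac{p-3}{r(r-1)}+\frac{r-2}{r(r-1)^2}.$$
The first term is nonincreasing. The second increases on $(2,(3+\sqrt5)/2)$ and decreases afterwards, and its value at $2.45$ exceeds its value $1/12$ at $3$. Since $s>3$, it follows that $k(r)\ge k(s)$ for $2.45\le r\le s$ and $k(r)\le k(s)$ for $r\ge s$. Consequently
$$h(r)\le h(s)+k(s)(r^p-s^p)/p\qquad(r\ge2.45).$$
Averaging gives $E\,h(r)\le h(s)$, so $s'\le1/(s-1)$. ∎

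Call a probability density $e^{-V}$ on a convex set *1-strongly log-concave* if $V(y)-|y|^2/2$ is convex. Its law $\mu$ satisfies the Gaussian isoperimetric inequality
$$\Phi^{-1}(\mu(A+B(0,r)))\ge\Phi^{-1}(\mu(A))+r; \tag{4}$$
see Bakry and Ledoux (1996) and Caffarelli (2000).

The following lemma is essentially Theorem 4.1 of Gopi, Lee and Liu (2022). They assume that both measures are strongly log-concave. Only one needs to be, so we include the argument.

**Lemma 5** *Let $\mu$ be 1-strongly log-concave, let $g$ be $L$-Lipschitz, and let $\mu_g$ be the probability measure proportional to $e^g\mu$. If $0<\mu(A)<1$, then*
$$|\Phi^{-1}(\mu_g(A))-\Phi^{-1}(\mu(A))|\le L.$$

**Proof:** Apply (4) to the sublevel sets of $g$. This shows that under $\mu$, $g$ is distributed as $h(Z)$, where $Z\sim N(0,1)$ and $h$ is nondecreasing and $L$-Lipschitz. If $\mu(A)=\Phi(c)$, the Neyman–Pearson lemma gives
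$$\mu_g(A)\le E[e^{h(Z)};Z>-c]\,/\,Ee^{h(Z)}.$$
Replacing $h(z)$ by $h(-c)+L(z+c)$ raises it for $z>-c$ and lowers it for $z<-c$. The ratio is therefore at most $\Phi(c+L)$. The same argument applies to the complement of $A$. ∎

**Remark.** Lemma 5 bounds the range of $P(\theta\in B\,|\,x)$ over $\Gamma_K$ by $2\Phi(K/\sqrt n)-1$, for all $x$ and $B$. The example in Section 1.2 approaches this value. This is the exact form of Theorem 12a of DasGupta and Mukhopadhyay (1992).

Let $S$ be an HPD set and $\sigma=s(S)$. Let $J$ and $O$ be the integrals of $e^{-\lambda W}$ inside and outside $S$, each divided by the volume of the unit ball. By Fubini's theorem,
$$J=\sigma^p+\int_{-\infty}^0\lambda e^{-\lambda t}s(t)^p\,dt,\qquad O=\int_0^\infty\lambda e^{-\lambda t}\{s(t)^p-\sigma^p\}\,dt. \tag{5}$$
Also $J/O=(1-\alpha)/\alpha$. We have $s(t)\le\sigma$ for $t\le0$ and $s(t)\ge\sigma$ for $t>0$. Lemma 4i therefore gives
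$$(s(t)+1)^2\ge(\sigma+1)^2+2t\qquad(t>0), \tag{6}$$
with the reverse inequality for $\min W<t<0$.

**Lemma 6** *Every HPD set satisfies $\rho-1\le\sigma\le\rho+1$.*

**Proof:** Apply Lemma 5 and (4) in the variable $\sqrt\lambda\,y$, with $\mu$ standard normal and $L=\sqrt\lambda$. They show that $B(0,\rho+1)$ has posterior probability at least $1-\alpha$. An HPD set has the least volume among such sets, so $\sigma\le\rho+1$.

For the lower bound, let $r(t)=\{(\sigma+1)^2+2t\}_+^{1/2}$. This is the function $s(t)$ belonging to $W_0(y)=\{|y|^2-(\sigma+1)^2\}/2$. By (6) and its reverse,
$$\frac{s(t)}\sigma\ge\frac{r(t)}{\sigma+1}\quad(t>0),\qquad \frac{s(t)}\sigma\le\frac{r(t)}{\sigma+1}\quad(t<0).$$
By (5), $J/O$ is at most the corresponding ratio for $W_0$. So $N_p(0,I/\lambda)$ gives $B(0,\sigma+1)$ probability at least $1-\alpha$, which means $\sigma+1\ge\rho$. ∎

### 2.4 Comparison of two credible sets

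Subscripts 1 and 2 now refer to the two priors.

**Proof of Theorem 1b:** The lower bound is (1). If $z\in S_1$ is at positive distance from $S_2$, then Lemmas 1, 2 and 6 give
$$\operatorname{dist}(z,S_2)\le e_+(|z|)-\sigma_2\le2\sqrt2+\sigma_1-\sigma_2\le2\sqrt2+2.$$
The same holds with the two sets interchanged. ∎

**Proof of Theorem 1a:** Let $\rho\ge D$ and $a=D-1=2\sqrt2$. Suppose that some $z=Re\in S_1$, with $|e|=1$ and $R\ge0$, has $\operatorname{dist}(z,S_2)>D$. We will find $\kappa>0$ such that
$$J_1>\kappa^pJ_2,\qquad O_1\le\kappa^pO_2. \tag{7}$$
This contradicts $J_1/O_1=J_2/O_2$, and part a then follows by symmetry.

*Step 1. The point $z$ is far from the origin.* A nonempty reflective set meets the unit ball, since it contains $y/|y|$ along with any $y$ of norm greater than 1. Hence $R>a$.

Lemma 6 gives $\sigma_2\ge a$. By Lemmas 1 and 2,
$$R+\frac1{4R}\ge a+D-\sqrt2>5.24,$$
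so $R>5.19$. Put $t_0=-(R-a)^2/2$. Since
$$(R-1)^2-(R-a)^2=(a-1)(2R-a-1)>11.97>3.45^2,$$
inequality (3) and $W_1(z)\le0$ give $W_1(4.45e)<t_0$. Lemma 4ii thus applies to $W_1$ on $[t_0,\infty)$. In particular $s_1$ is continuous at 0, and $s_1(0)=\sigma_1$.

*Step 2. The gap persists at all lower levels.* Apply Lemma 3 to $W_2$. Since $\phi(R)\ge0$, we get $\min W_2\ge t_0$.

Let $\min W_2<t<0$, and choose $r\in(a,R)$ with $(r-a)^2=(R-a)^2+2t$. Then $\phi(r)\ge t$, so $re$ is at distance at least $D$ from $\{W_2<t\}$. On the other hand, (3) gives
$$W_1(re)\le-\tfrac12(R-r)(R+r-2)<-\tfrac12(R-r)(R+r-2a)=t.$$
Lemmas 1 and 2, applied at $re$ and at $z$, yield
$$s_1(t)\ge s_2(t)+\delta\quad(\min W_2<t<0),\qquad \sigma_1\ge\sigma_2+\delta. \tag{8}$$
Here $\delta=1$ for $p\ge3$, $\delta=1.19$ for $p=2$, and $\delta=1.82$ for $p=1$. Moreover,
$$s_1(t)>0=s_2(t)\quad\text{on the nonempty interval }(\min W_1,t_0). \tag{9}$$

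*Step 3. The case $p\ge3$.* Take $\kappa=\sigma_1/\sigma_2$. By Lemma 4 and (8), for almost every $t\in(\min W_2,0)$,
$$(\log s_1)'\le\frac1{s_1(s_1-1)}\le\frac1{s_2(s_2+1)}\le(\log s_2)'.$$
The function $\log s_1$ is locally Lipschitz and $\log s_2$ is nondecreasing. Hence $s_1/s_2$ is nonincreasing on this interval, and its limit at 0 is at least $\kappa$. Thus $s_1(t)\ge\kappa s_2(t)$ for all $t<0$. Together with (5) and (9), this gives the first half of (7).

For $t>0$, define $k>1$ by $(k\sigma_2+1)^2=(\sigma_2+1)^2+2t$. Then $s_2(t)\ge k\sigma_2$ by (6). Since $\sigma_1\ge\sigma_2+1$,
$$\begin{aligned}(k\sigma_1-1)^2-(\sigma_1-1)^2&=2(k-1)\sigma_1(\sigma_1-1)+(k-1)^2\sigma_1^2\\&\ge2(k-1)\sigma_2(\sigma_2+1)+(k-1)^2\sigma_2^2=2t.\end{aligned}$$
Lemma 4ii now gives $s_1(t)\le k\sigma_1\le\kappa s_2(t)$. By (5), the second half of (7) follows.

*Step 4. The cases $p=1,2$.* Take $\kappa=1+\delta/\sigma_2$. Since $s_2(t)\le\sigma_2$ for $t<0$, the first half of (7) follows from (5), (8) and (9).

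For the second half, let $t>0$. By (2), the radial function of $W_1$ satisfies $r(u,0)\ge R-2$ for every $u$. Recall also that $\sigma_2>2.8$.

If $p=2$, Lemmas 1 and 2 give $R-3\ge\sigma_2-0.53$. Lemma 4ii and (6) give
$$s_1(t)^2-\sigma_1^2\le2t\,\frac{R-2}{R-3},\qquad s_2(t)^2-\sigma_2^2\ge2t\,\frac{\sigma_2}{\sigma_2+1}.$$
Therefore
$$\frac{O_1}{O_2}\le\Big(1+\frac1{\sigma_2-0.53}\Big)\Big(1+\frac1{\sigma_2}\Big)\le\Big(1+\frac{1.24}{\sigma_2}\Big)\Big(1+\frac1{\sigma_2}\Big)\le\kappa^2.$$

If $p=1$, Lemmas 1 and 2 give $R-3\ge\sigma_2-0.18$. Put $\psi(c)=\sqrt{c^2+2t}-c$. For $c>0$, $\psi(c)$ decreases and $c\psi(c)$ increases. Lemma 4ii and (6) give
$$s_1(t)-\sigma_1\le\psi(\sigma_2-0.18),\qquad s_2(t)-\sigma_2\ge\psi(\sigma_2+1).$$
Therefore $O_1/O_2\le(\sigma_2+1)/(\sigma_2-0.18)\le\kappa$. This proves (7) in every dimension. ∎

### 2.5 Construction of least favorable priors

**Proof of Theorem 1c:** Since $\chi\to\infty$ with $p$, part a gives the upper bound for all large $p$.

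For the lower bound, take $x=0$ and now put $y=\sqrt n\,\theta$, $L=K/\sqrt n$ and $N=\sqrt p$. Let $Y\sim N_p(0,I)$, fix a unit vector $e$, and set
$$H=E|Y-Ne|-\sqrt N.$$
The variable $|Y-Ne|$ has second moment $2N^2$ and variance at most 1, so $H/N\to\sqrt2$. Define
$$G(y)=\max\{|y|-N,\ H-|y-Ne|\},$$
$$g_+(y)=L\min\{G(y),\,4N-|y|\},\qquad g_-(y)=-LG(y).$$
The priors $\pi_\pm(\theta)\propto\exp g_\pm(\sqrt n\,\theta)$ are proper and belong to $\Gamma_K$. Their HPD sets $S_\pm$ are sublevel sets, with thresholds $c_\pm$ say, of
$$Z_\pm(y)=\frac{|y|^2/2-N^2/2-g_\pm(y)}N.$$

*Step 1. The thresholds.* Put $T=|Y|-N$ and $T'=H-|Y-Ne|$. As $p\to\infty$, $T$ converges in law to $N(0,\frac12)$ and $T'\to-\infty$ in probability. Hence $g_\pm(Y)=\pm LT$ with probability tending to one.

Also $e^{g_+(Y)}\le e^{LT}+e^{LT'}$ and $e^{g_-(Y)}\le e^{-LT}$. By Gaussian concentration these variables are bounded in $L^2$, uniformly in $p$. Under the two posteriors, therefore, $g_\pm$ is bounded in probability and $|y|-N$ converges in law to the tilted distribution $N(\pm L/2,\frac12)$. The same limit holds for $Z_\pm$, and so
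$$c_\pm\to q\pm L/2,\qquad q=\Phi^{-1}(1-\alpha)/\sqrt2.$$

*Step 2. The sets near $Ne$.* Uniformly for bounded $\xi$,
$$Z_\pm(Ne+\xi)=\xi\cdot e\mp\sqrt2L+o(1).$$
Fix $\epsilon>0$. For large $p$, the set $S_+$ contains $z=(N+q+DL/2-\epsilon)e$. Every point $Ne+\xi$ of $S_-\cap B(z,DL)$ has $\xi\cdot e\le q-DL/2+\epsilon$. Hence $\operatorname{dist}(z,S_-)\ge DL-2\epsilon$. Divide by $\sqrt n$ and let $\epsilon\to0$. ∎

**Remark.** Mollifying $g_\pm$ with uniform error $o(1)$ changes none of these limits. The constant is therefore also optimal among smooth priors with $|\nabla\pi|\le K\pi$.

## 3 Strongly log-concave likelihoods

Now let the parameter space be a closed convex set $\Theta\subseteq\mathbb R^p$ with nonempty interior. Let the observations be iid with density $f(\cdot|\theta)$. Assume that, for some $m>0$ and every value $x_1$ of an observation,
$$\theta\mapsto-\log f(x_1|\theta)-m|\theta|^2/2\quad\text{is finite, continuous and convex on }\Theta. \tag{10}$$
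The priors are the densities on $\Theta$ with $K$-Lipschitz logarithms.

**Theorem 2** *There are positive constants $c_\alpha$ and $C_\alpha$, depending only on $\alpha$, with the following properties.*

*a. Under (10), if $nm\ge K^2$, then for all data and all pairs of priors,*
$$d(S_1,S_2)\le C_\alpha\,p^{1/4}\frac K{nm}.$$

*b. Fix $n\ge K^2$. For every sufficiently large $p$, the $N_p(\theta,I)$ model restricted to a suitable $\Theta$ admits data and two priors with*
$$d(S_1,S_2)\ge c_\alpha\,p^{1/4}\frac Kn.$$

**Discussion.** Part a assumes neither smoothness nor an upper bound on the curvature of the log likelihood. The model in part b satisfies (10) with $m=1$, so the exponent $1/4$ is exact. By Lemma 5, the robustness of posterior probabilities remains free of the dimension under (10). For credible sets, a convex restriction on a normal mean is enough to destroy that property.

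**Proof of Theorem 2a:** Let $\hat\theta$ be the maximum likelihood estimate, and put $y=\sqrt{nm}(\theta-\hat\theta)$ and $L=K/\sqrt{nm}\le1$. The normalized likelihood $\mu\propto e^{-V}$ is 1-strongly log-concave, and we take $V(0)=0=\min V$. Thus $U(y):=\sqrt{2V(y)}\ge|y|$.

The posteriors are $\mu_i\propto e^{g_i}\mu$, where $g_i$ is $L$-Lipschitz and $g_i(0)=0$. We must show that $d(S_1,S_2)\le CLp^{1/4}$. Below, $C$ denotes constants depending only on $\alpha$.

*Step 1. Reduction to level sets of the likelihood.* Put $u_i=\sup_{S_i}U$. If $U(y)<U(z)-2L$, then $V(z)-V(y)>L(|z|+|y|)$, so $y$ has higher posterior density than $z$. Therefore
$$\{U<u_i-2L\}\subseteq S_i\subseteq\{U\le u_i\}. \tag{11}$$
For $0<\delta<|y|$ and $\tau=1-\delta/|y|$, strong convexity gives
$$U(\tau y)^2\le\tau\{U(y)^2-\delta|y|\}\le(U(y)-\delta)^2.$$
Hence $\operatorname{dist}(y,\{U\le u\})\le(U(y)-u)_+$ for $u\ge0$. It follows that every $z\in S_1$ satisfies
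$$\operatorname{dist}(z,S_2)\le(u_1-u_2)_++4L.$$
For $u_2>2L$ this comes from (11), and otherwise from the trivial bound $u_1+u_2$.

By symmetry we may assume $u_1-2L>u_2$. Put $t_1=u_2^2/2$ and $t_2=(u_1-2L)^2/2$. It remains to prove
$$\sqrt{t_2}-\sqrt{t_1}\le CLp^{1/4}. \tag{12}$$

*Step 2. There is little mass between these levels.* Let $F(t)=\mu(V\le t)$ and $t_1<t<t_2$. By (11),
$$\mu_1(V\le t)\le1-\alpha\le\mu_2(V\le t).$$
Lemma 5 gives $|F(t)-(1-\alpha)|\le L$. It also gives $\eta\le F(t)\le1-\eta$, for some $\eta>0$ depending only on $\alpha$.

Suppose in addition that $t\le1$. The ball $B=B(0,\sqrt{2t})$ has $\mu(B)\ge\eta$, so (4) gives $\int e^{2|y|}d\mu\le C$. For a log-concave $\mu$ and a ball $B$ about the origin, Lovász and Simonovits (1993) proved that $\mu((rB)^c)\le\mu(B^c)^{(r+1)/2}$ for $r\ge1$. This gives $\int|y|^2d\mu\le Ct$. By the Cauchy–Schwarz inequality, for every $A$,
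$$|\mu_i(A)-\mu(A)|\le2\int|e^{g_i}-1|\,d\mu\le2L\int|y|e^{|y|}d\mu\le CL\sqrt t.$$
In all cases, then,
$$|F(t)-(1-\alpha)|\le CL\min(1,\sqrt t)\qquad(t_1<t<t_2). \tag{13}$$

*Step 3. A lower bound for $F'$.* Let $v(t)$ be the volume of $\{V\le t\}$, divided by $\int e^{-V}$. By the Brunn–Minkowski inequality, $v^{1/p}$ is concave. Thus
$$F(t)=e^{-t}v(t)+\int_0^te^{-w}v(w)\,dw$$
is locally absolutely continuous for $t>0$.

At a point of differentiability, put $k=e^{-t}v(t)$ and $b=v'(t)/v(t)$, so that $F'(t)=kb$. Concavity gives $v(t+w)\le v(t)(1+bw/p)_+^p$ for $w\ge-t$. Let $M=1+\min(t,\sqrt p)$.

If $b\le1-1/(2M)$, then
$$1-F(t)\le k\int_0^\infty e^{-w}(e^{bw}-1)\,dw=\frac{kb}{1-b}\le2MF'(t).$$

Otherwise $b>1/2$. We use $(1-bw/p)_+^p\le\exp\{-bw-b^2w^2/(2p)\}$ to get
$$F(t)\le k\Big(1+\int_0^t\exp\Big\{\frac w{2M}-\frac{w^2}{8p}\Big\}dw\Big)\le9Mk\le18MF'(t).$$
Here the integral is at most $e^{1/2}t$ when $t\le\sqrt p$, and at most $e^{1/2}\sqrt{8\pi p}$ otherwise.

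So $F'\ge\eta/(18M)$ almost everywhere on $(t_1,t_2)$. Integrating and using (13),
$$t_2-t_1\le CL\min(1,\sqrt{t_2})\{1+\min(t_2,\sqrt p)\}\le2CL\sqrt{t_2}\,p^{1/4}.$$
Division by $\sqrt{t_2}$ proves (12). ∎

**Proof of Theorem 2b:** Put $k=p-2$ and $L=K/\sqrt n\le1$. Write $\sqrt n\,\theta=(\xi,u,w)\in\mathbb R\times\mathbb R\times\mathbb R^k$, and take
$$\Theta=\Big\{u\ge0,\ |w|\le\frac1k\Big(1+\frac u{\sqrt k}\Big)\Big\},\qquad \sqrt n\,x=(0,-\sqrt k,0).$$
For $\ell\in\{L/4,L/2\}$, the prior proportional to $\exp(-L|\xi|/2-\ell u)$ is proper on $\Theta$, and its logarithm is $K$-Lipschitz in $\theta$. The posterior is proportional to $e^{-W_\ell}$, where
$$W_\ell=\frac{\xi^2+L|\xi|}2+\frac{u^2+|w|^2}2+(\sqrt k+\ell)u.$$

Under the posterior, the law of $\xi$ does not depend on $k$. The density of $u$ is proportional to
$$e^{-u^2/2-\ell u}\cdot e^{-\sqrt k\,u}(1+u/\sqrt k)^k\cdot\vartheta_k(u),$$
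where $\vartheta_k(u)$ is the average of $e^{-|w|^2/2}$ over the section of $\Theta$. The last two factors are at most 1, and they tend to $e^{-u^2/2}$ and 1 respectively.

By dominated convergence, $u$ converges in law to the density proportional to $e^{-u^2-\ell u}$ on $[0,\infty)$. Hence so does $W_\ell/\sqrt k$. If $q(\ell)$ is the $1-\alpha$ quantile of this limit, the HPD threshold is $c_\ell=\sqrt k\,(q(\ell)+o(1))$.

The whole $\xi$-axis lies in $\Theta$. The supremum of $\xi$ over the HPD set is therefore
$$\sqrt{2c_\ell+L^2/4}-L/2=k^{1/4}\big(\sqrt{2q(\ell)}+o(1)\big).$$
The limiting distribution function at a point $q>0$ has $\ell$-derivative $-\operatorname{Cov}(u,1_{\{u\le q\}})>0$. So $q(\ell)$ is positive and continuously differentiable on $[0,1]$, with $q'<0$. It follows that
$$\sqrt{2q(L/4)}-\sqrt{2q(L/2)}\ge2c_\alpha L$$
for some $c_\alpha>0$ depending only on $\alpha$. The Hausdorff distance is at least the difference of the two suprema. Dividing by $\sqrt n$ completes the proof. ∎

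## 4 Summary

For a normal mean and priors with $K$-Lipschitz logarithms, two HPD sets of the same level are within $(1+2\sqrt2)K/n$ of each other once $n\ge(9+4\sqrt2)K^2/\chi_\alpha^2(p)$. No smaller constant works in all dimensions. For smaller $n$ the bound exceeds the radius of the classical confidence ball. There we have proved only the constant $2+2\sqrt2$, and we do not know whether $1+2\sqrt2$ suffices. For strongly log-concave likelihoods on convex parameter spaces, the worst case at a fixed level has order $p^{1/4}K/(nm)$.

## 5 Appendix

**Table 1** ($K=1$, $\alpha=0.05$, $\varepsilon=0.1$)

| $p$ | $\chi^2_\alpha(p)$ | $n_{01}$ | $n_{02}$ |
|---|---|---|---|
| 1 | 3.841 | 105 | 382 |
| 3 | 7.815 | 52 | 188 |
| 10 | 18.307 | 22 | 81 |
| 100 | 124.342 | 4 | 12 |

By Corollary 1, $n\ge n_{01}$ is necessary and $n\ge n_{02}$ is sufficient for $\Delta$ to be at most one tenth of the classical radius.
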